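# On the continuity of the fuzzy Tukey depth with respect to the distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth function should be stable in the element whose depth is computed and in the underlying distribution. We prove that these two requirements are equivalent for the fuzzy Tukey depth, in every dimension. Quantitatively, the largest uniform error caused by vanishing perturbations of the distribution lies between $J$ and $2J$, where $J$ is the largest jump of the depth under translations. This gives uniform consistency for dependent data observed with error. It also repairs the consistency theorem of González-de la Fuente, Nieto-Reyes and Terán, which we show to be false as stated. If the depth is Hölder continuous and some moment is finite, we obtain a uniform exponential inequality at rate $n^{-1/2}$ and a limit law. These results hold even in cases where fuzzy halfspaces are not a Glivenko–Cantelli class.

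***Keywords:*** Fuzzy random variable, Fuzzy Tukey depth, Qualitative robustness, Uniform consistency

## 1 Introduction

Statistical depth supplies ranks and medians in spaces that have no natural order. Its best known instance, due to Tukey (1975), assigns to a point $x\in\mathbb R^p$ and a distribution $P$ the value
$$HD(x;P)=\inf\{P(H): H\ni x \text{ is a closed halfspace}\}.\tag{1}$$
Zuo and Serfling (2000) placed it in an axiomatic framework. Mosler and Polyakova (2012) carried depths defined by an infimum over to function spaces.

Fuzzy sets describe observations that are imprecise as well as random. González-de la Fuente, Nieto-Reyes and Terán (2022a) extended (1) to them through support functions. The special case of compact convex sets is studied by Cascos et al. (2021) and González-de la Fuente et al. (2022b).

**Motivation:** Serfling (2006) asks a depth to be continuous in each of its two arguments. Upper semicontinuity and uniform consistency are the weaker substitutes for these properties. González-de la Fuente, Nieto-Reyes and Terán (2026), cited below as GNT, address the substitutes for the fuzzy Tukey depth. Their Theorem 3.7 asserts almost sure uniform consistency for i.i.d. data when each value of the support function has a continuous distribution. It gives no rate, and it does not treat other approximations of the distribution.

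More is known in $\mathbb R^p$, where (1) is always uniformly consistent (Donoho and Gasko, 1992) and its limit law was found by Massé (2004). If hyperplanes have probability zero, the depth is continuous in $x$ (Mizera and Volauf, 2002). Under the same condition, weak convergence of distributions implies uniform convergence of depths (Dümbgen, 1992; Nagy et al., 2016, Theorem A.3).

The closest precedent for our approach is Dyckerhoff (2016, Theorem 4.8). For a continuous quasi-concave depth on $\mathbb R^p$, he deduces uniform convergence from pointwise convergence and a bound on the maximal depth. In the fuzzy space, however, bounded sets are not precompact for the uniform metric, and pointwise convergence itself may fail. Such failures for functional depths were exhibited by Kuelbs and Zinn (2013) and Gijbels and Nagy (2015). Functional depths of noisy observations are treated by Nagy and Ferraty (2019).

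**Contributions:** We first show that Theorem 3.7 of GNT fails as stated, already on the real line (Example 3.2). Our main result, Theorem 3.4, replaces it with full continuity in the distribution, under a condition that is necessary and sufficient: continuity of the depth in its first argument. Only one-dimensional marginals are required to converge. The data may be stationary ergodic and observed with vanishing errors. The condition holds for every distribution considered in GNT that has no fixed jump in the membership level, and also for some distributions with atoms.

We then make the result quantitative. Under a moment condition, Hölder continuity of the depth gives an inequality of Dvoretzky–Kiefer–Wolfowitz type over all fuzzy sets (Theorem 3.7) and an analogue of Massé's limit law (Theorem 3.8). No regularity of the data in the membership level is needed. The usual reduction to a supremum over all halfspaces cannot yield these results (Example 3.9). Finally, we prove convergence of deepest elements.

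**Organization of the paper.** Section 2 fixes the notation. Section 3 states the results, Section 4 proves them, and Section 5 closes with some remarks.

## 2 Preliminaries, on fuzzy sets and their halfspaces

Let $\mathcal F=\mathcal F_c(\mathbb R^p)$ be the class of maps $A:\mathbb R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $\alpha\in(0,1]$, are non-empty, compact, convex and uniformly bounded. A family of such sets is the family of levels of some $A\in\mathcal F$ if and only if $A_\alpha=\bigcap_{\beta<\alpha}A_\beta$ for all $\alpha$ (Negoita and Ralescu, 1975).

For $\alpha\in[0,1)$, the *strict level* $A_{\alpha+}$ is the closure of $\{A>\alpha\}$. Thus $A_{0+}$ is the usual $0$-level $A_0$. We put $\|A\|=\max_{x\in A_0}|x|$ and $\mathbb B_R=\{A\in\mathcal F:\|A\|\le R\}$. Translations and convex combinations are taken level by level. With $d_H$ the Hausdorff metric, $d_r(A,B)$ is the $L^r[0,1]$ norm of $\alpha\mapsto d_H(A_\alpha,B_\alpha)$, for $1\le r\le\infty$.

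For an ordinary or strict level $\lambda$ and $u\in\mathbb S^{p-1}$, let $s_A(u,\lambda)=\max_{x\in A_\lambda}\langle u,x\rangle$. This function is $\|A\|$-Lipschitz in $u$. It is non-increasing and left-continuous in $\alpha$, with right limit $s_A(u,\alpha+)$.

We identify $\theta=(\sigma,u,\lambda)$, where $\sigma=\pm1$, with the functional $\theta(A)=\sigma s_A(u,\lambda)$. Let $\Theta$ be the set of these functionals with $\lambda\in(0,1]$, and let $\overline\Theta$ also allow strict levels. They respect convex combinations, and
$$\theta(A+x)=\theta(A)+\sigma\langle u,x\rangle,\qquad \|A\|=\sup_{\Theta}\theta(A),\qquad d_\infty(A,B)=\sup_{\Theta}|\theta(A)-\theta(B)|.\tag{2}$$
Every sequence in $\Theta$ has a subsequence that converges pointwise on $\mathcal F$ to a member of $\overline\Theta$. To see this, make the signs constant, the directions convergent and the levels monotone. Conversely, every member of $\overline\Theta$ is the pointwise limit of a sequence in $\Theta$, whose directions and levels can be taken in prescribed dense sets.

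A *halfspace* is a set $H(\theta,t)=\{A\in\mathcal F:\theta(A)\ge t\}$. If $\theta_k\to\theta$ pointwise and $t_k\to t$, then
$$\{\theta>t\}\subseteq\liminf_k H(\theta_k,t_k)\subseteq\limsup_k H(\theta_k,t_k)\subseteq H(\theta,t).\tag{3}$$

A fuzzy random variable $\mathcal X$ is a random element of $\mathcal F$ for the $\sigma$-algebra generated by $\Theta$. We write $P$ for its distribution and $P_n$ for the empirical distribution of $\mathcal X_1,\dots,\mathcal X_n$. GNT call $\mathcal X$ *continuous* if $s_{\mathcal X}(u,\alpha)$ has no atoms for any $u\in\mathbb S^{p-1}$ and $\alpha\in[0,1]$. For events not known to be measurable, $\mathbb P$ denotes outer probability.

## 3 Main results

The fuzzy Tukey depth of $A\in\mathcal F$ with respect to a distribution $Q$ is
$$D_{FT}(A;Q)=\inf_{\theta\in\Theta}Q\big(H(\theta,\theta(A))\big).\tag{4}$$
By (3) and Fatou's lemma, the infimum is unchanged if it is extended to $\overline\Theta$, or restricted to dense sets of directions and levels. Hence (4) agrees with the definition in GNT, whose sample depth is $D_{FT}(\cdot;P_n)$. Moreover, $D_{FT}(A;Q)\le Q(H)$ for every halfspace $H\ni A$.

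From now on $P$ is fixed, and we write
$$D(A)=D_{FT}(A;P),\qquad \tau^*=\sup_{A\in\mathcal F}D(A),\qquad \Delta(Q)=\sup_{A\in\mathcal F}|D_{FT}(A;Q)-D(A)|.$$

### 3.1 Continuity in the first argument

The modulus of continuity of the depth and its largest jump under translations are
$$\omega(\delta)=\sup_{d_\infty(A,B)\le\delta}|D(A)-D(B)|,\qquad J=\sup_{A\in\mathcal F}\ \lim_{\delta\downarrow0}\ \sup_{|x|\le\delta}\big(D(A)-D(A+x)\big).$$
Splitting the segment from $A$ to $B$ shows that $\omega$ is subadditive. From (2) we obtain, for $\theta=(\sigma,u,\lambda)\in\overline\Theta$ and $\delta\ge0$,
$$P\big(H(\theta,\theta(A)+\delta)\big)\ge D(A+\sigma\delta u)\ge D(A)-\omega(\delta),\tag{5}$$
and also
$$D(A)\le P(\mathbb B_R^c)\quad\text{whenever }\|A\|>R.\tag{6}$$
Despite the lack of compactness, continuity of the depth is always uniform.

**Proposition 3.1.** *Let $\mathcal X$ be any fuzzy random variable.*

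*(a) $\lim_{\delta\downarrow0}\omega(\delta)=J$.*

*(b) $J\le\sup\{P(\theta=t):\theta\in\overline\Theta,\ t\in\mathbb R\}$.*

*(c) For $p=1$, $J=0$ if and only if the supremum in (b) is zero.*

In particular, $J=0$ if $\mathcal X$ is continuous and, for each fixed $\alpha$, $\mathcal X_{\alpha+}=\mathcal X_\alpha$ almost surely. This includes continuous triangular and trapezoidal fuzzy random variables.

### 3.2 Continuity in the distribution and consistency

The following example contradicts Theorem 3.7 of GNT. Using infinitely many independent coordinates to destroy a sample depth is the mechanism of Kuelbs and Zinn (2013).

**Example 3.2.** Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$. Let $\mathcal X_\alpha$ be the closed centred ball of radius
$$\xi(\alpha)=\begin{cases}2+U_0,&\alpha\le\frac12,\\ 1-2^{-k}(1+U_k),&\frac12+2^{-k-1}<\alpha\le\frac12+2^{-k},\quad k\ge1.\end{cases}$$
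The function $\xi$ is positive, non-increasing and left-continuous. Each $s_{\mathcal X}(u,\alpha)=\xi(\alpha)$ is uniform on an interval, so $\mathcal X$ is a continuous fuzzy random variable.

Define $A$ in the same way, with every $U_k$ replaced by $1/2$. Then $D(A)=1/2$. In an i.i.d. sample of size $n$ there is, almost surely, some $k\ge1$ for which all $n$ copies of $U_k$ exceed $1/2$. Therefore $D_{FT}(A;P_n)=0$ for all $n$, almost surely.

Here $\xi(\frac12+)=1$ is deterministic. Step 2 of the proof in GNT treats decreasing sequences of levels like increasing ones. Decreasing sequences lead to strict levels, which their hypothesis does not control.

**Definition 3.3.** Distributions $Q_n$ converge *levelwise* to $P$ if $Q_n\circ\theta^{-1}\to P\circ\theta^{-1}$ weakly on $\mathbb R$ for each $\theta\in\overline\Theta$.

An array $(\mathcal Y_{n,i})_{i\le n}$ of fuzzy random variables is a *perturbed sample* from $P$ if, for some stationary ergodic sequence $(\mathcal X_i)$ with marginal $P$,
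$$\frac1n\sum_{i=1}^n\min\{1,d_\infty(\mathcal Y_{n,i},\mathcal X_i)\}\longrightarrow0\quad\text{almost surely.}$$

Weak convergence with respect to $d_\infty$ implies levelwise convergence. Perturbed samples include exact i.i.d. samples. They also allow vanishing measurement errors together with $o(n)$ arbitrary outliers.

**Theorem 3.4.** *Let $P$ be any distribution on $\mathcal F_c(\mathbb R^p)$.*

*(a) If $Q_n\to P$ levelwise, then $\limsup_n\Delta(Q_n)\le2J$.*

*(b) The same bound holds almost surely if $Q_n$ is the empirical distribution of a perturbed sample from $P$.*

*(c) For any positive $\delta_n\to0$ there are vectors $x_n$ with $|x_n|\le\delta_n$ such that the distributions $Q_n$ of $\mathcal X-x_n$ satisfy $\liminf_n\Delta(Q_n)\ge J$. For i.i.d. data, this also holds almost surely for the empirical distributions of $\mathcal X_1-x_n,\dots,\mathcal X_n-x_n$.*

**Corollary 3.5.** *The following statements are equivalent.*

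1. *The map $x\mapsto D(A+x)$ is continuous on $\mathbb R^p$ for every $A\in\mathcal F$.*
2. *The depth $D$ is uniformly continuous with respect to $d_\infty$.*
3. *$\Delta(Q_n)\to0$ whenever $Q_n\to P$ levelwise.*
4. *For every perturbed sample from $P$, the sample depth converges to $D$ uniformly on $\mathcal F$, almost surely.*

Indeed, by Proposition 3.1(a) and Theorem 3.4, each statement is equivalent to $J=0$.

**Remark 3.6.** Convergence in $d_r$ with $r<\infty$ cannot replace levelwise convergence. Adding a ball of radius $\log n$ to the levels $\alpha\le1/n$ moves $\mathcal X$ by only $n^{-1/r}\log n$ in $d_r$. Yet it sends the depth of every fixed $A$ to zero.

### 3.3 Rate of convergence and limit law

In this subsection the data are i.i.d. We assume that there are $a,b,K,L>0$ with
$$\omega(\delta)\le L\delta^a\quad\text{and}\quad P(\mathbb B_R^c)\le(K/R)^b\qquad\text{for all }\delta,R>0.\tag{7}$$
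For instance, (7) holds if $\mathrm E\|\mathcal X\|^b<\infty$ and the variables $s_{\mathcal X}(u,\alpha)$ have densities bounded by $L$.

**Theorem 3.7.** *Assume (7). There is a constant $C$, depending only on $a$ and $b$, such that for all $n\ge1$ and $x\ge0$,*
$$\mathbb P\Big(\sqrt n\,\sup_{A\in\mathcal F}|D_{FT}(A;P_n)-D(A)|>C\sqrt{p\log(e+LK^a)}+x\Big)\le e^{-2x^2}.$$

The order $n^{-1/2}$ is exact as soon as $0<D(A)<1$ for some $A$. To see this, choose halfspaces $H_n\ni A$ with $P(H_n)\le D(A)+1/n$. Then apply the central limit theorem to $P_n(H_n)$, which bounds $D_{FT}(A;P_n)$ from above.

For $A\in\mathcal F$, define the minimal functionals and the minimal halfspaces by
$$\Theta_A=\{\theta\in\overline\Theta:P(\theta>\theta(A))\le D(A)\},\qquad \mathcal M_A=\{H(\theta,\theta(A)):\theta\in\Theta_A\}.$$

**Theorem 3.8.** *Assume (7), and suppose that $P(\theta=\theta(A))=0$ for every $\theta\in\Theta_A$. Then $\mathcal M_A\ne\emptyset$ and*
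$$\sqrt n\,\big(D_{FT}(A;P_n)-D(A)\big)\longrightarrow\inf_{H\in\mathcal M_A}\mathbb G(H)\quad\text{in distribution.}$$
*Here $\mathbb G$ is a centred Gaussian process with covariance $P(H\cap H')-P(H)P(H')$, whose paths are uniformly continuous for the pseudometric $P(H\triangle H')$. If $\mathcal M_A$ has one element, the limit is normal with variance $D(A)(1-D(A))$.*

**Example 3.9.** Let $p=2$, and let $\zeta$ be uniform on a triangle inside the unit disc. For $\alpha>1/2$ put $\mathcal X_\alpha=\{\zeta\}$. For $\alpha\le1/2$ let $\mathcal X_\alpha$ be a centred disc. In the notation of Example 3.2, its radius is $1+U_0$, $7+U_0$ or $3+\xi(2\alpha)$. One of these three forms is selected independently, with probabilities $4/9$, $4/9$ and $1/9$.

Every point of the plane has a barycentric coordinate at least $1/3$. It therefore lies in a closed halfplane that contains $\zeta$ with probability $4/9$. Applying this to a point of $A_1$ gives $D(A)\le4/9$, so
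$$D(A)=\inf_{\theta\in\Theta}\min\{P(H(\theta,\theta(A))),\,4/9\}.$$
The functions $t\mapsto\min\{P(H(\theta,t)),4/9\}$ are Lipschitz with a common constant, since the truncation hides the third form. Thus (7) holds with $a=1$.

On the other hand, argue as in Example 3.2. For every $n$, some halfspace of probability $4/9+1/18$ contains only the observations of the second form. Hence $\liminf_n\sup_H|P_n(H)-P(H)|\ge1/18$ almost surely, although the depth converges uniformly at rate $n^{-1/2}$. Replacing $3+\xi(2\alpha)$ by $4$ gives a variable that satisfies (7) and is not continuous.

### 3.4 Consistency of the fuzzy median

**Theorem 3.10.** *Suppose that $J=0$ and that $D$ has a unique maximizer $M$. Let $Q_n\to P$ levelwise, and let $D_{FT}(M_n;Q_n)\ge\sup_AD_{FT}(A;Q_n)-o(1)$. Then $d_r(M_n,M)\to0$ for every $r\in[1,\infty)$. The same holds almost surely for the empirical distributions of a perturbed sample.*

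Theorem 3.9 of GNT asserts convergence in $d_\infty$. This can fail even under (7).

**Example 3.11.** Let $U,U'$ be independent and uniform on $(0,1)$. Let $\mathcal X_\alpha$ be the centred interval of radius $U+3\cdot\mathbf 1\{\alpha\le U'\}$, whose density is bounded by $1$.

The median of the radius is unique for $\alpha\ne1/2$. It is at least $3$ for $\alpha<1/2$ and at most $1$ for $\alpha>1/2$. By left-continuity, exactly one fuzzy set $M$ has the maximal depth $1/2$.

For odd $n$, the unique empirical maximizer $M_n$ is given by the sample median of the radius at each level. It jumps at the sample median of the $U'_i$, which almost surely differs from $1/2$. Hence $d_\infty(M_n,M)\ge2$.

## 4 Proofs of the results in Section 3

We begin with four lemmas. For a given $\tau\in(0,1)$, let $q(\theta)=\max\{t:P(H(\theta,t))\ge\tau\}$. Then
$$D(A)\ge\tau\iff\theta(A)\le q(\theta)\ \text{ for all }\theta\in\Theta.\tag{8}$$
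Consider the compact convex, possibly empty, sets
$$N_\alpha=\{x\in\mathbb R^p:\langle v,x\rangle\le q(+,v,\alpha)\text{ for all }v\in\mathbb S^{p-1}\}.$$
They are uniformly bounded, because $q\le R$ when $P(\mathbb B_R^c)<\tau$. They satisfy $N_\alpha=\bigcap_{\beta<\alpha}N_\beta$, because $H((+,v,\beta),t)$ decreases to $H((+,v,\alpha),t)$ as $\beta\uparrow\alpha$. The constraints of positive sign in (8) say precisely that $A_\alpha\subseteq N_\alpha$ for all $\alpha$.

The first lemma provides an element that is extreme at all levels at once. It is our substitute for compactness.

**Lemma 4.1.** *Let $\tau\in(0,1)$ be such that $\mathcal R=\{D\ge\tau\}$ is non-empty. For each sign $\sigma$ and direction $u$, there is $A^*\in\mathcal R$ with $\sigma s_{A^*}(u,\alpha)\ge\sigma s_A(u,\alpha)$ for all $A\in\mathcal R$ and $\alpha\in(0,1]$.*

*Proof.* For $\sigma=+$, take $A^*_\alpha=N_\alpha$. These levels contain those of every member of $\mathcal R$, so they also satisfy the constraints of negative sign.

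For $\sigma=-$, put $h(\alpha)=\inf_{A\in\mathcal R}s_A(u,\alpha)$ and
$$A^*_\alpha=N_\alpha\cap\{x:\langle u,x\rangle\le h(\alpha)\}.$$
Exchanging two infima gives $h(\alpha)=\inf_{\beta<\alpha}h(\beta)$, so $A^*_\alpha=\bigcap_{\beta<\alpha}A^*_\beta$.

Fix $\alpha$ and take $A^k\in\mathcal R$ with $s_{A^k}(u,\alpha)\to h(\alpha)$. By Blaschke's selection theorem, a subsequence of $(A^k_\alpha)_k$ converges to a non-empty compact convex set $\Gamma\subseteq A^*_\alpha$. The constraints of negative sign at level $\alpha$ pass to the limit $\Gamma$, and then to its superset $A^*_\alpha$. So $A^*\in\mathcal R$, and $s_{A^*}(u,\cdot)\le h$. ∎

The second lemma controls the maximal depth. It adapts the classical use of Helly's theorem in the centerpoint theorem.

**Lemma 4.2.** *For every $\tau>\tau^*$, the space $\mathcal F$ is covered by at most $p+1$ halfspaces $H(\theta_i,t_i)$, with $\theta_i\in\Theta$, each of probability less than $\tau$.*

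*Proof.* If $\tau>1$, take $H(\theta,0)$ and $H(-\theta,0)$ for any $\theta$. Otherwise we may decrease $\tau$ and assume $\tau<1$.

There are $\alpha$ and $w$ such that $N_\alpha$ does not meet $\{x:-\langle w,x\rangle\le q(-,w,\alpha)\}$. If there were none, the $N_\alpha$ would be the levels of a fuzzy set of depth at least $\tau$. Therefore the following subsets of $\mathbb R^p$ have empty intersection:
$$\{x:\langle v,x\rangle\le t\}\ \ \big(v\in\mathbb S^{p-1},\ t>q(+,v,\alpha)\big),\qquad\{x:-\langle w,x\rangle\le t\}\ \ \big(t>q(-,w,\alpha)\big).$$
Some finite subfamily has bounded intersection. By compactness and Helly's theorem, some subfamily of at most $p+1$ sets has empty intersection. Let $(\theta_i,t_i)$ be the corresponding pairs. Since $t_i>q(\theta_i)$, we have $P(H(\theta_i,t_i))<\tau$.

Given $A\in\mathcal F$, choose $x\in A_\alpha$ with $\langle w,x\rangle=s_A(w,\alpha)$. This point violates one of the selected inequalities, say the $i$th. For either sign, it follows that $\theta_i(A)>t_i$. ∎

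The third lemma separates a fuzzy set from a depth region with a uniform margin, by a halfspace that almost touches the region.

**Lemma 4.3.** *Let $0<\delta\le R$ and $\eta=\delta^2/(5R)$. Suppose that $P(\mathbb B_R^c)<\tau$ and*
$$D(B)+\omega(\delta)<\tau<\tau^*-\omega(\delta).$$
*Then there are $A\in\mathcal F$, $\theta\in\Theta$ and $t\in\mathbb R$ such that*
$$P(H(\theta,t))<\tau\le D(A),\qquad t+\eta\le\min\{\theta(B),\ \theta(A)+\delta\}.$$

*Proof.* Choose $B_0$ with $D(B_0)\ge\tau+\omega(\delta)$. Put $B_s=(1-s)B_0+sB$ and $d=d_\infty(B_0,B)$. By (8) there is a largest $s_0\in[0,1]$ with $D(B_{s_0})\ge\tau$. Let $A=B_{s_0}$.

Since $D(A)-D(B)>\omega(\delta)$, we have $(1-s_0)d>\delta$. By (6), both $A$ and $B_0$ lie in $\mathbb B_R$, so $s_0d\le2R$.

Put $s_1=s_0+\delta/(2d)$ and $s_2=s_0+\delta/d<1$. As $D(B_{s_1})<\tau$, some $\theta\in\Theta$ satisfies $P(H(\theta,t))<\tau$ with $t=\theta(B_{s_1})$. By (5), $t>\theta(B_0)+\delta$. The affine function $s\mapsto\theta(B_s)$ thus has slope greater than $\delta/s_1$, and
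$$\theta(B_{s_2})-t\ge\frac{\delta^2}{2s_1d}=\frac{\delta^2}{2s_0d+\delta}\ge\eta.$$
Finally, $\theta(B_{s_2})\le\theta(B)$ because the slope is positive, and $\theta(B_{s_2})\le\theta(A)+\delta$ because $d_\infty(B_{s_2},A)=\delta$. ∎

The last lemma shows that finitely many halfspaces suffice once a margin is allowed. It holds for every distribution.

**Lemma 4.4.** *Let $0<\eta\le R$ and $0<\varepsilon\le1$. There is a family $\mathcal H$ of at most $\varepsilon^{-1}(40R/\eta)^{p+2}$ halfspaces $H(\vartheta,y)$, with $\vartheta\in\overline\Theta$ and $P(\vartheta=y)=0$, that has the following property. For all $\theta\in\overline\Theta$ and $t\in\mathbb R$, there are $I,O\in\mathcal H$ with*
$$\mathbb B_R\cap I\subseteq H(\theta,t),\qquad P\big(\mathbb B_R\cap H(\theta,t+\eta)\setminus I\big)\le\varepsilon,$$
$$\mathbb B_R\cap H(\theta,t+\eta)\subseteq O,\qquad P\big(\mathbb B_R\cap O\setminus H(\theta,t)\big)\le\varepsilon.$$

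*Proof.* Put $h=\eta/5$ and take an $(h/R)$-net of $\mathbb S^{p-1}$ with at most $(11R/\eta)^p$ points. For $v$ in the net, the function
$$\varphi(\alpha)=\mathrm E\big[s_{\mathcal X}(v,\alpha)\mathbf 1\{\|\mathcal X\|\le R\}\big]\in[-R,R]$$
is non-increasing and left-continuous. The non-empty sets $\{jh\varepsilon\le\varphi<(j+1)h\varepsilon\}$, $j\in\mathbb Z$, therefore partition $(0,1]$ into at most $12R/(\eta\varepsilon)$ intervals $(\beta,\gamma]$.

To each such interval attach two pairs $(f,g)$ of functionals:
$$\big((+,v,\gamma),(+,v,\beta+)\big)\qquad\text{and}\qquad\big((-,v,\beta+),(-,v,\gamma)\big).$$
We have $f\le g$, and Markov's inequality gives $P(\mathbb B_R\cap\{g-f>h\})\le\varepsilon$. For every $\theta\in\overline\Theta$, one of these pairs satisfies $f-h\le\theta\le g+h$ on $\mathbb B_R$.

Take a translate of $h\mathbb Z$ that avoids the countably many atoms of all these $f$ and $g$. It has at most $26R/\eta$ points $y$ in $[-2R,3R]$. Let $\mathcal H$ consist of the resulting halfspaces $H(f,y)$ and $H(g,y)$. The cardinality bound follows from $4\cdot12\cdot26\le40^2$.

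It suffices to consider $|t|\le R+\eta$. Indeed, truncating $t$ to this range changes neither $H(\theta,t)$ nor $H(\theta,t+\eta)$ within $\mathbb B_R$. Choose a grid point $y\in[t+2h,t+3h]$, and set $I=H(f,y)$ and $O=H(g,y)$.

On $\mathbb B_R$, the inequality $f\ge y$ implies $\theta\ge t$, and $\theta\ge t+5h$ implies $g\ge y$. On $\mathbb B_R\cap\{g-f\le h\}$, the inequality $\theta\ge t+5h$ implies $f\ge y$, and $g\ge y$ implies $\theta\ge t$. These four implications prove the lemma. ∎

### Proof of Proposition 3.1

(a) Clearly $J\le\omega(0+)$. For the converse, suppose $\omega(0+)>0$. Take $A^k,B^k$ with $d_\infty(A^k,B^k)\to0$, $D(A^k)\to c_1$ and $D(B^k)\to c_2$, where $c_1-c_2=\omega(0+)$. Choose $\theta_k=(\sigma_k,u_k,\alpha_k)\in\Theta$ with $P(H(\theta_k,\theta_k(B^k)))\to c_2$. Passing to a subsequence, we may assume $\sigma_k=\sigma$ and $u_k\to u$.

Fix $\tau\in(0,c_1)$ and let $A^*$ be given by Lemma 4.1. By (6), $\{D\ge\tau\}\subseteq\mathbb B_R$ for some $R$. For large $k$ we then have
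$$\theta_k(B^k)\le\theta_k(A^*)+\delta_k,\qquad\text{where }\delta_k=d_\infty(A^k,B^k)+2R|u_k-u|\to0.$$
By (5), $\limsup_kD(A^*+\sigma\delta_ku_k)\le c_2$. So $J\ge\tau-c_2$, and we let $\tau\uparrow c_1$.

(b) Let $x_k\to0$ and $D(A+x_k)\to c$. Choose $\theta_k\in\Theta$ with $P(H(\theta_k,\theta_k(A+x_k)))\to c$. Along a subsequence, $\theta_k\to\theta\in\overline\Theta$ pointwise. By (3),
$$c\ge P(\theta>\theta(A))\ge D(A)-P(\theta=\theta(A)).$$

(c) In view of (b), it remains to show that an atom forces $J>0$. Write $\mathcal X_\lambda=[\zeta_\lambda,\xi_\lambda]$. By reflection, we may assume that $\xi_\lambda$ has an atom at $t$, for some ordinary or strict level $\lambda$. Put $c_-=\mathbb P(\xi_\lambda<t)$ and $c_+=\mathbb P(\xi_\lambda>t)$, and choose $c\in(c_-,1-c_+)$. The intervals
$$A_\alpha=\{y:\mathbb P(\zeta_\alpha\le y)\ge c,\ \mathbb P(\xi_\alpha\ge y)\ge1-c\}$$
are non-empty, uniformly bounded, and satisfy $A_\alpha=\bigcap_{\beta<\alpha}A_\beta$. Their endpoints are $c$-quantiles of $\zeta_\alpha$ and $\xi_\alpha$. Hence
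$$D(A)\ge\min\{c,1-c\}>\min\{c_-,c_+\}.$$

The only $c$-quantile of $\xi_\lambda$ is $t$, so $\max A_\lambda=t$. For a strict level, this uses the convergence of quantiles to a unique limiting quantile. Consequently $D(A+x)\le c_+$ for $x>0$, and $D(A+x)\le c_-$ for $x<0$. Thus $J>0$. ∎

### Proof of Theorem 3.4

Say that $(Q_n)$ has property (L) if, for all $\eta,\varepsilon>0$ and all sufficiently large $n$,
$$Q_n(H(\theta,t+\eta))\le P(H(\theta,t))+\varepsilon\quad\text{and}\quad P(H(\theta,t+\eta))\le Q_n(H(\theta,t))+\varepsilon\tag{9}$$
hold simultaneously for all $\theta\in\Theta$ and $t\in\mathbb R$.

*Step 1. Property (L) implies $\limsup_n\Delta(Q_n)\le2J$.* Fix $\delta,\varepsilon>0$. Take $R\ge\delta$ with $P(\mathbb B_R^c)<\varepsilon$, and put $\eta=\delta^2/(5R)$. For large $n$, (9) and (5) give
$$D_{FT}(B;Q_n)\ge D(B)-\omega(\delta)-\varepsilon\quad\text{for all }B\in\mathcal F.$$

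Next, apply Lemma 4.2 with $\tau^*+\varepsilon$. Its halfspaces still have probability less than $\tau^*+\varepsilon$ if their thresholds are slightly decreased. By (L), their $Q_n$-probabilities are eventually at most $\tau^*+2\varepsilon$. Since they cover $\mathcal F$, we get $\sup_BD_{FT}(B;Q_n)\le\tau^*+2\varepsilon$ for large $n$.

Given $B$, put $\tau=D(B)+\omega(\delta)+\varepsilon$. If $\tau\ge\tau^*-\omega(\delta)$, the last bound yields
$$D_{FT}(B;Q_n)\le D(B)+2\omega(\delta)+3\varepsilon.$$
Otherwise, Lemma 4.3 and (9) yield
$$D_{FT}(B;Q_n)\le Q_n(H(\theta,t+\eta))\le\tau+\varepsilon=D(B)+\omega(\delta)+2\varepsilon.$$
The required size of $n$ does not depend on $B$. Thus $\limsup_n\Delta(Q_n)\le2\omega(\delta)+3\varepsilon$. Let $\delta,\varepsilon\downarrow0$ and use Proposition 3.1(a).

*Step 2. Levelwise convergence implies (L).* Fix $\eta>0$ and $\varepsilon\in(0,1]$. With $e_1,\dots,e_p$ the coordinate vectors, $\|A\|\le\sqrt p\,\max_{j,\pm}s_A(\pm e_j,0+)$. By tightness of these $2p$ marginals, some $R\ge\eta$ satisfies $P(\mathbb B_R^c)<\varepsilon$ and $Q_n(\mathbb B_R^c)\le\varepsilon$ for all $n$.

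Let $\mathcal H$ be given by Lemma 4.4. Its thresholds are not atoms, so $\max_{H\in\mathcal H}|Q_n(H)-P(H)|\le\varepsilon$ for large $n$. For all $\theta$ and $t$ we then have
$$Q_n(H(\theta,t+\eta))\le Q_n(O)+\varepsilon\le P(O)+2\varepsilon\le P(H(\theta,t))+4\varepsilon,$$
$$P(H(\theta,t+\eta))\le P(I)+2\varepsilon\le Q_n(I)+3\varepsilon\le Q_n(H(\theta,t))+4\varepsilon.$$
This proves (a).

*Step 3. Perturbed samples.* Take $\eta=\varepsilon=1/k$ and $R\ge\eta$ with $P(\mathbb B_R^c)<\varepsilon$. By Birkhoff's theorem, almost surely and for large $n$,
$$P_n(\mathbb B_R^c)\le\varepsilon\quad\text{and}\quad\max_{H\in\mathcal H}|P_n(H)-P(H)|\le\varepsilon.$$
The inequalities of Step 2, for every $k$, show that $(P_n)$ has property (L) almost surely.

Almost surely, for every $\eta>0$, the proportion of indices $i\le n$ with $d_\infty(\mathcal Y_{n,i},\mathcal X_i)>\eta$ tends to zero. By (2), the inequalities (9) therefore hold eventually with $P_n$ in place of $P$. Combining the two facts gives (L) for $(Q_n)$, which proves (b).

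*Step 4. The lower bound.* By the definition of $J$, there are $A^n\in\mathcal F$, vectors $x_n$ with $|x_n|\le\delta_n$, and halfspaces $H_n\ni A^n+x_n$ such that
$$P(H_n)<D(A^n)-J+1/n.$$
The depth of $A^n$ with respect to $\mathcal X-x_n$ is $D(A^n+x_n)\le P(H_n)$. With respect to the translated sample, it is $D_{FT}(A^n+x_n;P_n)\le P_n(H_n)$. Hoeffding's inequality and the Borel–Cantelli lemma give $P_n(H_n)-P(H_n)\to0$ almost surely. This proves (c). ∎

### Proof of Theorem 3.7

Dividing $\mathcal X$ by $K$ and replacing $L$ by $e+LK^a$, we may assume $K=1$ and $L\ge e$. Put $V=p\log L$ and $\mathbb G_n=\sqrt n(P_n-P)$. The letter $C$ denotes constants that depend only on $a$ and $b$. The distance between two events is $P(F\triangle F')$, and an empty maximum is zero.

*Step 1. Finite families.* For $s\in(0,1]$ define
$$\delta_s=(s/L)^{1/a},\qquad R_s=(2/s)^{1/b},\qquad\eta_s=\delta_s^2/(5R_s).$$
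Then $\eta_s\le\delta_s\le R_s$, $\omega(\delta_s)\le s$ and $P(\mathbb B_{R_s}^c)<s$.

Apply Lemma 4.4 with $(\eta_s,R_s,s)$. Let $\mathcal E_s$ consist of the sets $H\cap\mathbb B_{R_s}$ and $H\cup\mathbb B_{R_s}^c$ for $H\in\mathcal H$. We have $\log(2|\mathcal E_s|)\le CV\log(2/s)$. Each pair $(\theta,t)$ has an *inner set* $I\in\mathcal E_s$ and an *outer set* $O\in\mathcal E_s$, which satisfy
$$\begin{aligned}&I\subseteq H(\theta,t),&&P(H(\theta,t+\eta_s)\setminus I)\le2s,\\&O\supseteq H(\theta,t+\eta_s),&&P(O\setminus H(\theta,t))\le2s.\end{aligned}\tag{10}$$

*Step 2. Tangent events have small entropy.* Let $0<\varepsilon\le1/4$. Call an event $F$ *$\varepsilon$-tangent* if there are $A\in\mathcal F$ and $\theta\in\overline\Theta$ with
$$P\big(H(\theta,\theta(A)+\delta_\varepsilon)\setminus F\big)\le2\varepsilon\qquad\text{and}\qquad P(F)\le D(A)+\sqrt\varepsilon.\tag{11}$$
We claim that, for every $s\in[\sqrt\varepsilon,1]$, such an $F$ is within distance $9s$ of a member of $\mathcal E_s$.

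Let $I\in\mathcal E_s$ be the inner set of $(\theta,\theta(A)+\delta_\varepsilon)$. Then $P(I\setminus F)\le2s$. By (10), (5) and the subadditivity of $\omega$,
$$P(I)\ge D(A)-\omega(\delta_\varepsilon+\eta_s)-2s\ge D(A)-4s.$$
Hence $P(F\triangle I)=P(F)-P(I)+2P(I\setminus F)\le9s$, as claimed.

*Step 3. Chaining.* We use the following inequality (van der Vaart, 1998, Lemma 19.33). If $g_1,\dots,g_N$ are measurable, $|g_i|\le1$ and $\int g_i^2\,dP\le v$, then
$$\mathrm E\max_i|\mathbb G_n(g_i)|\le C\Big(\sqrt{v\log(1+N)}+\frac{\log(1+N)}{\sqrt n}\Big).\tag{12}$$

Let $\mathcal T$ be the set of $\varepsilon$-tangent members of $\mathcal E_\varepsilon$. Choose $m$ with $\sqrt\varepsilon\le2^{-m}<2\sqrt\varepsilon$. For $F\in\mathcal T$ put $\pi_0F=\emptyset$ and $\pi_{m+1}F=F$. For $1\le j\le m$, choose $\pi_jF\in\mathcal E_{2^{-j}}$ within distance $9\cdot2^{-j}$ of $F$.

For $1\le j\le m+1$, the functions $\mathbf 1_{\pi_jF}-\mathbf 1_{\pi_{j-1}F}$ have second moment at most $27\cdot2^{-j}$, and there are at most $e^{CVj}$ of them. Summing (12) over $k<j\le m+1$ gives, for $0\le k\le m$,
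$$\mathrm E\max_{F\in\mathcal T}|\mathbb G_n(F)-\mathbb G_n(\pi_kF)|\le C\sqrt{V(k+1)2^{-k}}+\frac{CV\log^2(2/\varepsilon)}{\sqrt n}.\tag{13}$$
For $W=\max_{F\in\mathcal E_\varepsilon}|P_n(F)-P(F)|$, Hoeffding's inequality and a union bound give
$$\mathrm EW^2\le CV\log(2/\varepsilon)/n.\tag{14}$$

*Step 4. A measurable majorant.* Take $\varepsilon=\sqrt{V/n}$. We may assume $\varepsilon\le1/4$, since otherwise $\sqrt n\,\Delta(P_n)\le4\sqrt V$. Let $H_i$ be the halfspaces of Lemma 4.2 for $\tau^*+\varepsilon$, and define
$$Z=\max\Big\{\max_{F\in\mathcal T}|P_n(F)-P(F)|,\ \ (W-\sqrt\varepsilon)_+,\ \ \max_i|P_n(H_i)-P(H_i)|\Big\}.$$
Each of the three terms has expectation at most $C\varepsilon$. For the first, use (13) with $k=0$. For the second, use $(W-\sqrt\varepsilon)_+\le W^2/\sqrt\varepsilon$ and (14). For the third, use (12) and $V\ge p$.

Changing one observation changes $Z$ by at most $1/n$. The bounded differences inequality (McDiarmid, 1989) therefore gives $\mathbb P(Z>C\varepsilon+x/\sqrt n)\le e^{-2x^2}$. It remains to prove that $\Delta(P_n)\le4\varepsilon+Z$.

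*Step 5. Lower bound for the sample depth.* Given $A$ and $\theta$, let $I\in\mathcal E_\varepsilon$ be the inner set of $(\theta,\theta(A))$. It satisfies the first condition in (11), so $P(I)\ge D(A)-3\varepsilon$ by (5).

If $P(I)\le D(A)+\sqrt\varepsilon$, then $I\in\mathcal T$ and $P_n(I)\ge D(A)-3\varepsilon-Z$. Otherwise, $P_n(I)\ge D(A)+\sqrt\varepsilon-W\ge D(A)-Z$. Since $I\subseteq H(\theta,\theta(A))$, taking the infimum over $\theta$ gives
$$D_{FT}(A;P_n)\ge D(A)-3\varepsilon-Z.$$

*Step 6. Upper bound for the sample depth.* Given $B$, put $\tau=D(B)+2\varepsilon$. If $\tau\ge\tau^*-\varepsilon$, then
$$D_{FT}(B;P_n)\le\max_iP_n(H_i)\le\tau^*+\varepsilon+Z\le D(B)+4\varepsilon+Z.$$

Otherwise, Lemma 4.3 applies with $\delta_\varepsilon$ and $R_\varepsilon$, and provides $A$, $\theta$ and $t$. The outer set $O\in\mathcal E_\varepsilon$ of $(\theta,t)$ contains both $H(\theta,\theta(B))$ and $H(\theta,\theta(A)+\delta_\varepsilon)$. Moreover, $P(O)\le\tau+2\varepsilon\le D(A)+\sqrt\varepsilon$. So $O\in\mathcal T$, and
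$$D_{FT}(B;P_n)\le P_n(O)\le D(B)+4\varepsilon+Z.$$
This completes the proof. ∎

### Proof of Theorem 3.8

We keep the notation of Steps 1–3 above, now with $\varepsilon=n^{-2/3}$ and $n$ large.

*Step 1. The limit.* By (3), any pointwise subsequential limit of a minimizing sequence in (4) belongs to $\Theta_A$. So $\mathcal M_A\ne\emptyset$. By hypothesis, the members of $\mathcal M_A$ have probability $D(A)$, and hence satisfy (11) for every value of $\varepsilon$.

By Step 2 of the preceding proof, $\mathcal M_A$ contains an $(18\cdot2^{-k})$-net $\mathcal N_k$ with at most $|\mathcal E_{2^{-k}}|$ elements. Its covering numbers thus grow polynomially. Dudley's (1967) entropy criterion gives a version of $\mathbb G$ with bounded, uniformly continuous paths, so $\min_{\mathcal N_k}\mathbb G\to\inf_{\mathcal M_A}\mathbb G$ almost surely.

Put $T_n=\sqrt n(D_{FT}(A;P_n)-D(A))$ and $T_{n,k}=\min_{\mathcal N_k}\mathbb G_n$. Then $T_n\le T_{n,k}$. For fixed $k$, the multivariate central limit theorem gives $T_{n,k}\to\min_{\mathcal N_k}\mathbb G$ in distribution.

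*Step 2. Localization.* For $\theta\in\Theta$, let $I_{n,\theta}\in\mathcal E_\varepsilon$ be the inner set of $(\theta,\theta(A))$. As before, $P(I_{n,\theta})\ge D(A)-3\varepsilon$. Let $\mathcal I_n\subseteq\mathcal T$ consist of those $I_{n,\theta}$ whose probability is at most $D(A)+\sqrt\varepsilon$. We claim that the largest distance from a member of $\mathcal I_n$ to $\mathcal M_A$ tends to zero.

Take $I_{n,\theta_n}\in\mathcal I_n$ along any subsequence, and refine it so that $\theta_n\to\theta\in\overline\Theta$ pointwise. By (3) and (10),
$$P\big(\{\theta>\theta(A)\}\setminus I_{n,\theta_n}\big)\to0.$$
Also $P(I_{n,\theta_n})\to D(A)$. Hence $\theta\in\Theta_A$, and by hypothesis $P(I_{n,\theta_n}\triangle H(\theta,\theta(A)))\to0$. This proves the claim.

*Step 3. Conclusion.* Fix $k\ge1$. For large $n$ and every $I\in\mathcal I_n$, the set $\pi_kI$ is within distance $28\cdot2^{-k}$ of $\mathcal N_k$. Let $S_{n,k}$ be the maximum in (13) plus
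$$\max\big\{|\mathbb G_n(F)-\mathbb G_n(H)|:F\in\mathcal E_{2^{-k}},\ H\in\mathcal N_k,\ P(F\triangle H)\le28\cdot2^{-k}\big\}.$$
By (12) and (13), $\limsup_n\mathrm ES_{n,k}\le C\sqrt{V(k+1)2^{-k}}$. Treating the inner sets in $\mathcal I_n$ and outside it separately, we obtain
$$T_n\ge\min\big\{T_{n,k}-S_{n,k}-3n^{-1/6},\ \ n^{1/6}-\sqrt n\,W\big\}.$$
By (14), the second entry tends to infinity in probability. Therefore $\lim_k\limsup_n\mathbb P(|T_n-T_{n,k}|>x)=0$ for every $x>0$. Together with Step 1, this gives the stated convergence (Billingsley, 1999, Theorem 3.2). ∎

### Proof of Theorem 3.10

By Theorem 3.4, $\Delta(Q_n)\to0$, almost surely in the case of samples. The rest of the argument is deterministic. We have $D(M_n)\to\tau^*$, and $\tau^*>0$ because the maximizer is unique. By (6), $(M_n)$ is bounded.

By Blaschke's theorem and a diagonal argument, any subsequence has a further subsequence along which $(M_n)_\beta$ converges to some $\Gamma_\beta$ for every rational $\beta\in(0,1]$. The sets $M'_\alpha=\bigcap_{\beta<\alpha}\Gamma_\beta$ are the levels of some $M'\in\mathcal F$.

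For $\alpha\in(0,1)$, every limit point of $(M_n)_\alpha$ lies between $M'_{\alpha+}$ and $M'_\alpha$. These two sets coincide for all but countably many $\alpha$. Bounded convergence gives $d_r(M_n,M')\to0$ along the subsequence.

If $\theta$ has a non-exceptional level, then $\theta(M_n)\to\theta(M')$, and (3) gives $P(H(\theta,\theta(M')))\ge\tau^*$. Such levels are dense, so $D(M')\ge\tau^*$ and $M'=M$. Since the initial subsequence was arbitrary, the result follows. ∎

## 5 Concluding remarks

The stability of the fuzzy Tukey depth under changes of the distribution can be read from the population depth alone. Its continuity is equivalent to uniform convergence along all levelwise convergent sequences, and along all perturbed samples. Its Hölder continuity, together with a moment, gives the parametric rate.

The necessity statement concerns data that may carry errors, however small. Exact i.i.d. samples can be uniformly consistent when $J>0$, as happens for finitely supported distributions. We do not know whether the factor $2$ in Theorem 3.4 is optimal. It would also be of interest to know whether Corollary 3.5 has an analogue for fuzzy simplicial depths, whose regions need not be convex.
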